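# Beyond Product Kernels: The Null Distribution of the Kernel Stein Statistic for Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of an inhomogeneous random graph model can be tested on one observed network with a kernel Stein statistic. The existing normal approximation for this statistic requires a product kernel, which excludes the Weisfeiler–Lehman (WL) and graphlet kernels used in practice. We remove this restriction. Let $m$ be the variance of the number of edges. We give a weighted chi-square approximation with the optimal Wasserstein error $O(m^{-1/2})$, for graphlet kernels under arbitrary edge probabilities and for WL kernels on sparse networks. For WL kernels on Erdős–Rényi graphs with mean degree $np$ up to a small power of $n$, the distance to the normal law has exact order $(1+np)^{-1/4}$. We also sharpen the product kernel bound and extend it to all translation-invariant kernels.

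## 1 INTRODUCTION

Many statistical models for networks, among them stochastic blockmodels with known groups, have independent edges with unequal probabilities. These are inhomogeneous random graph (IRG) models. Building on Xu and Reinert (2021), Fatima and Reinert (2025) proposed to test such a model with a graph kernel Stein statistic, IRG-gKSS. What is the null distribution of this statistic, and how does it depend on the kernel?

Theorem 5.2 of Fatima and Reinert (2025) treats kernels which factorise over the $N$ vertex pairs. It bounds the Wasserstein distance between the standardised squared statistic and the normal law by
$$C_1(\mathbf p,K)\,N^{-1/2}(N/N_0)^3, \tag{1}$$
where $N_0$ counts the pairs whose edge probability is neither 0 nor 1. Theorem 2 of Xu and Reinert (2021) is the corresponding result for Erdős–Rényi (ER) graphs; see also the survey of Barbour, Fischer and Reinert (2026). The experiments in both papers rely mainly on kernels which do not factorise. For these we know only of empirical studies, such as Weckbecker, Xu and Reinert (2022).

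Normal approximations for related graph features are available. They include Barbour, Karoński and Ruciński (1989) and Kaur and Röllin (2021) for subgraph counts, and Barbour and Röllin (2019) and Sturm and Wemheuer (2024) for local statistics of sparse graphs. The Stein statistic, however, is the norm of a vector whose covariance can be nearly singular and whose dimension can grow with the network. The multivariate Wasserstein bound of Fang and Koike (2022) involves the inverse covariance matrix, and so does not give uniform bounds here. The Hilbert norm approximations of Chakraborty and Das (2026) concern $U$-statistics.

This paper contributes the following.

1. For graphlet and WL kernels we bound the distance to a weighted chi-square law. We also show that normal approximation fails for graphlet kernels, and for WL kernels with bounded expected degrees (Theorem 4.1).
2. For WL kernels on ER graphs we find the exact order of the distance to the normal law (Theorem 4.2).
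3. We strengthen (1) and extend it to all translation-invariant kernels (Theorem 4.3).
4. We show that the rate $m^{-1/2}$ cannot be improved (Proposition 4.5).
5. As the main tool, we prove a bound for arbitrary kernels which needs no lower bound on the small covariance eigenvalues (Theorem 4.7).

## 2 BACKGROUND

### 2.1 Inhomogeneous Random Graph Models

Let $E$ be the set of the $N=\binom n2$ pairs of $n$ vertices, and identify a graph with $x\in\{0,1\}^E$. Throughout, $X\sim\mathrm{IRG}(\mathbf p)$, meaning that the $X_s$ are independent Bernoulli($p_s$) variables. We put
$$v_s=p_s(1-p_s),\qquad m=\sum_{s\in E}v_s,\qquad a_s=|X_s-p_s|,$$
and we let $\kappa\ge2$ be any upper bound on the expected degrees. The graph $x^{(s,b)}$ is $x$ with coordinate $s$ set to $b$, and $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$. A function written without its argument is evaluated at $X$.

### 2.2 Graph Kernels

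Every positive semidefinite kernel on $\{0,1\}^E$ can be written as $K(x,y)=\langle\phi(x),\phi(y)\rangle$, with a feature map $\phi$ into a Euclidean space with norm $|\cdot|$. We consider three families.

For the *graphlet kernel* of size $k$, $2\le k\le n$ (Shervashidze et al., 2009), the coordinates of $\phi(x)$ count the induced $k$-vertex subgraphs of each isomorphism type, connected or not.

For the *WL kernel* of height $h\ge1$ (Shervashidze et al., 2011), each vertex $w$ has a fixed label $\mathrm{col}_0(w)\in\{1,\dots,J\}$, such as its group. The colour $\mathrm{col}_{\ell+1}(w)$ consists of $\mathrm{col}_\ell(w)$ and the multiset of level-$\ell$ colours of the neighbours of $w$. The coordinates of $\phi(x)$ count the vertices of each colour at each level $\ell\le h$.

A kernel is *translation-invariant* if it depends only on $x+y$ modulo 2. The product kernels $\prod_sl_s(x_s,y_s)$ with $l_s(0,0)=l_s(1,1)=1$, which are assumed in (1), are examples. So are the *radial* kernels, which depend only on the Hamming distance. These include the inverse multiquadric kernels $(1+|x-y|^2)^{-\beta}$, $\beta>0$.

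### 2.3 Stein's Method

The Wasserstein distance $d_W(U,V)$ is the supremum of $|\mathbb EH(U)-\mathbb EH(V)|$ over 1-Lipschitz functions $H$. We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables and $\|U\|_2=(\mathbb E|U|^2)^{1/2}$.

We use two results from Chen, Goldstein and Shao (2011, Lemma 2.4 and Theorem 3.1). For 1-Lipschitz $H$, the equation $f'(w)-wf(w)=H(w)-\mathbb EH(Z)$ has a solution with $\|f''\|_\infty\le2$. For independent centred $\xi_i$ whose variances sum to 1,
$$d_W\Big(\sum_i\xi_i,Z\Big)\le3\sum_i\mathbb E|\xi_i|^3. \tag{2}$$

## 3 THE STEIN STATISTIC

The Stein operator of Fatima and Reinert (2025) is $N^{-1}L$, where
$$Lf(x)=\sum_{s\in E}(p_s-x_s)\Delta_sf(x).$$
Their statistic is the supremum of $|N^{-1}Lf(X)|$ over the unit ball of the reproducing kernel Hilbert space of $K$. By the reproducing property,
$$S:=N^2\,\text{IRG-gKSS}^2(\mathbf p;X)=|F|^2,\qquad F=L\phi .$$
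The vector $F$ is centred. Let $\Sigma$ be its covariance, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$. Let $G\sim\mathcal N(0,\Sigma)$ be independent of $X$. We set
$$\mu=\mathbb ES=\sum_i\lambda_i,\qquad\sigma^2=\operatorname{Var}S,\qquad\tau^2=2\sum_i\lambda_i^2,$$
$$W=\frac{S-\mu}{\sigma},\qquad Q=\frac1\tau\sum_i\lambda_i(Z_i^2-1).$$
Thus $W$ is the variable in (1), and $Q$ has the law of the standardised $|G|^2$. Rescaling the kernel changes neither. Statements about $W$ presuppose that $\sigma>0$.

## 4 THEORETICAL PROPERTIES

Complete proofs are in the Supplementary Material. We begin with the kernels used in applications.

**Theorem 4.1.**

(a) *For the graphlet kernel and every $\mathbf p$,*
$$d_W(W,Q)\le C(k)\,m^{-1/2}.$$

(b) *For the WL kernel and every $\mathbf p$,*
$$d_W(W,Q)\le\kappa^{C(h,J)}\,m^{-1/4}.$$

(c) *For the WL kernel and every $\mathbf p$ with $\max_sp_s\le\kappa/n$,*
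$$d_W(W,Q)\le C(h,J,\kappa)\,m^{-1/2}.$$

(d) *There is a constant $C'$, depending only on $k$ in case (a) and only on $h,J,\kappa$ in case (b), such that $m\ge C'$ implies $\sigma>0$ and $d_W(W,Z)\ge1/C'$.*

No lower bound on the edge probabilities is needed, nor any block or graphon structure. For the WL kernel, normality returns slowly as the degrees grow.

**Theorem 4.2.** *Consider the WL kernel with $J=1$, and let $p_s=p$ for all $s$. There are $c,C>0$, depending only on $h$, such that for $Cn^{-2}\le p\le n^{c-1}$,*
$$c\,(1+np)^{-1/4}\le d_W(W,Z)\le C\,(1+np)^{-1/4}.$$

In this range, therefore, $W$ is asymptotically normal if and only if $np\to\infty$.

Next, let $K$ be translation-invariant, let $1_s$ be the graph whose only edge is $s$, and put
$$M_{st}=K(0,0)-K(1_s,0)-K(0,1_t)+K(1_s,1_t),$$
$$b_s=|1-2p_s|,\qquad c_s=b_s\Big(M_{ss}+4\sum_{t\ne s}M_{st}v_t\Big).$$

**Theorem 4.3.** *For every translation-invariant kernel and every $\mathbf p$,*
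$$d_W(W,Z)\le9\,\frac{\sum_sv_sc_s^3}{\big(\sum_sv_sc_s^2\big)^{3/2}}. \tag{3}$$
*For a product kernel put $w_s=b_s(1-l_s(0,1))$, and for a radial kernel put $w_s=b_s$. In both cases*
$$d_W(W,Z)\le18\,\frac{\max_{s:v_s>0}w_s}{\big(\sum_sv_sw_s^2\big)^{1/2}}. \tag{4}$$

**Remark 4.4.**

1. If $v_s\ge v_*$ and $w_s\ge w_*$ on the $N_0$ random pairs, then (4) is at most $36\,w_*^{-1}v_*^{-1/2}N^{-1/2}(N/N_0)^{1/2}$. The exponent 3 in (1) thus becomes $1/2$. For a radial kernel and an ER graph, (3) equals $9/\sqrt m$.
2. The factors $b_s$ cannot be dropped. If $p_s=1/2$ for all but one pair, then $W$ takes only two values. The variance lower bound in the supplement of Fatima and Reinert (2025) omits these factors and fails at $p_s\equiv1/2$, where $\sigma=0$. We do not use that bound.

**Proposition 4.5.** *Let $p_s=p$ for all $s$, and let $m\ge1$. For radial kernels, $d_W(W,Z)\ge c\,m^{-1/2}$ with a universal $c>0$. If $n^3p^2\le1/2$, then $d_W(W,Q)\ge c\,m^{-1/2}$ for the graphlet kernel and for the WL kernel with $J=1$, where $c>0$ depends only on $k$ or $h$.*

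Hence the rate in Theorem 4.1(a),(c) is optimal as a uniform rate over the stated models, and (3) has the exact order for radial kernels on ER graphs.

Theorems 4.1 and 4.2 rest on a result for arbitrary kernels. Write $f_u=\langle f,u\rangle$, and define
$$[f]=\Big(\frac1m\sum_sv_s\mathbb E|\Delta_sf|^8\Big)^{1/8},\qquad\Gamma=-\frac12\sum_sa_s\,\Delta_s\phi\otimes\Delta_sF.$$
We put $\Gamma(u,u')=\langle\Gamma,u\otimes u'\rangle$, using the Hilbert–Schmidt inner product.

**Assumption 4.6.** We have $m\ge1$, and the positive numbers $\omega,\omega_i$ satisfy

1. $[\phi],[F]\le\omega$, $\ \mathbb E\|\Gamma-\mathbb E\Gamma\|_{HS}^2\le m\omega^4$ and $\operatorname{Var}\operatorname{tr}\Gamma\le m\omega^4$;
2. $[\phi_{u_i}],[F_{u_i}]\le\omega_i$ and $\operatorname{Var}\Gamma(u_i,u_j)\le m\omega_i^2\omega_j^2$ for all $i,j$.

Such numbers exist for every kernel.

**Theorem 4.7.** *There is a universal constant $C$ such that item 1 of Assumption 4.6 implies*
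$$|\sigma^2-\tau^2|\le13\,\omega^4m^{3/2},\qquad d_W(S,|G|^2)\le C\omega^2m^{3/4}, \tag{5}$$
*and item 2 implies*
$$d_W(S,|G|^2)\le C\sqrt m\,\Big(\sum_i\omega_i^{1/2}\Big)^4. \tag{6}$$

The proof interpolates between $F$ and $G$. Symmetry removes the third-order term, an idea we take from Fang and Koike (2022, Lemma 3.1). We then smooth each eigendirection at its own scale. A direction with a small eigenvalue receives little Gaussian smoothing, but it also has little effect on $|F|^2$, and these two effects cancel.

## 5 CONCLUSION

The shape of the null distribution of IRG-gKSS depends on the kernel. It is approximately normal for translation-invariant kernels when (3) is small. It is approximately weighted chi-square, and not normal, for graphlet kernels and for WL kernels with bounded expected degrees. Monte Carlo calibration is unaffected, but normal quantiles are not justified in the latter cases.

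Our constants for the WL kernel grow very quickly with $h$ and are not meant for numerical use. We have not settled the WL case for dense networks. Nor have we treated estimated edge probabilities, or the re-sampled and vector-valued variants of the statistic.

# Supplementary Material

## A PROOFS

### A.1 Preliminaries

Averaging over $X_s$ alone gives
$$\mathbb E[(X_s-p_s)g\mid X_{-s}]=v_s\Delta_sg,\qquad\mathbb E[a_sg\mid X_{-s}]=v_s\{g(X^{(s,1)})+g(X^{(s,0)})\}. \tag{7}$$
Hence $\mathbb E[g\,Lf]=-\sum_sv_s\mathbb E[\Delta_sf\Delta_sg]$, and $\mathbb E\Gamma=\Sigma$.

For any ordering of $E$, the martingale increments of $f$ are $(X_s-p_s)\mathbb E[\Delta_sf\mid X_t,t<s]$. Therefore
$$|\operatorname{Cov}(f,g)|\le\sum_sv_s\|\Delta_sf\|_2\|\Delta_sg\|_2. \tag{8}$$
Put $\mathcal D(f)=\sum_sv_s\mathbb E|\Delta_sf|^2$. For scalar or vector-valued $f$,
$$\mathbb E|f-\mathbb Ef|^2\le\mathcal D(f)\le\min\{m[f]^2,\ \mathbb E|Lf|^2\}. \tag{9}$$
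The first inequality is the Efron–Stein inequality, a case of (8). The bound $m[f]^2$ is Jensen's inequality. The last bound follows from $\mathcal D(f)=-\mathbb E\langle f-\mathbb Ef,Lf\rangle\le\mathcal D(f)^{1/2}\|Lf\|_2$.

In any orthonormal basis, the diagonal of $\Sigma$ is a doubly stochastic image of its spectrum. By Jensen's inequality,
$$\sum_i\lambda_i^\alpha\le\sum_\gamma\Sigma_{\gamma\gamma}^\alpha\quad(0<\alpha\le1),\qquad\sum_i\lambda_i^3\ge\sum_\gamma\Sigma_{\gamma\gamma}^3. \tag{10}$$
Finally, comparing both $W$ and $Q$ with $(S-\mu)/\tau$ gives
$$d_W(W,Q)\le\frac{d_W(S,|G|^2)}\tau+\frac{|\sigma^2-\tau^2|}{\tau^2}. \tag{11}$$

### A.2 Proof of Theorem 4.7

Let $\bar{\mathbb E}=m^{-1}\sum_sv_s\mathbb E$. This is expectation over $X$ and an independent random pair $s$. Put $F^{s,\theta}=F(X^{(s,0)})+\theta\Delta_sF$ for $0\le\theta\le1$. Then $|F^{s,\theta}|\le|F|+|\Delta_sF|$, and the same holds in each coordinate.

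**A Stein identity.** For smooth $g$ let $\eta(\theta)=\langle\Delta_s\phi,\nabla g(F^{s,\theta})\rangle$. By (7), $\mathbb E\langle F,\nabla g(F)\rangle=-m\bar{\mathbb E}[\eta(1)-\eta(0)]$. The trapezoidal rule reads
$$\eta(1)-\eta(0)=\tfrac12\{\eta'(0)+\eta'(1)\}-\tfrac12\int_0^1\theta(1-\theta)\eta'''(\theta)\,d\theta .$$
Together with the second identity in (7), it yields
$$\mathbb E\langle F,\nabla g(F)\rangle=\mathbb E\langle\Gamma,\nabla^2g(F)\rangle+\frac m2\int_0^1\theta(1-\theta)\,\bar{\mathbb E}\,\nabla^4g(F^{s,\theta})[\Delta_s\phi,(\Delta_sF)^{\otimes3}]\,d\theta. \tag{12}$$

Now let $\psi$ be smooth with derivatives of polynomial growth, and put $\psi_t(y)=\mathbb E\psi(y+\sqrt tG)$. By Gaussian integration by parts, the derivative of $t\mapsto\mathbb E\psi_t(\sqrt{1-t}F)$ on $(0,1)$ is
$$\tfrac12\mathbb E\langle\Sigma,\nabla^2\psi_t(\sqrt{1-t}F)\rangle-\tfrac12(1-t)^{-1/2}\,\mathbb E\langle F,\nabla\psi_t(\sqrt{1-t}F)\rangle .$$
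Applying (12) to $g(y)=\psi_t(\sqrt{1-t}\,y)/(1-t)$, we obtain
$$|\mathbb E\psi(F)-\mathbb E\psi(G)|\le\int_0^1\{A_2(t)+A_4(t)\}\,dt, \tag{13}$$
where
$$A_2(t)=\mathbb E|\langle\Gamma-\Sigma,\nabla^2\psi_t(\sqrt{1-t}F)\rangle|,$$
$$A_4(t)=m\sup_\theta\bar{\mathbb E}\big|\nabla^4\psi_t(\sqrt{1-t}F^{s,\theta})[\Delta_s\phi,(\Delta_sF)^{\otimes3}]\big|.$$

**Proof of (5).** Rescale so that $\omega=1$. Then $\mu\le m$ by (9), and $\tau^2\le2m^2$. With $g(y)=|y|^4/4$, identity (12) gives
$$\mathbb ES^2=\mathbb E\big[S\operatorname{tr}\Gamma+2\langle\Gamma,F\otimes F\rangle\big]+\mathcal R,\qquad|\mathcal R|\le m/2.$$
If $\Gamma$ is replaced by $\Sigma$, the expectation on the right becomes $\mu^2+\tau^2$. By Cauchy–Schwarz,
$$|\sigma^2-\tau^2|\le3\sqrt m\,\|S\|_2+m/2.$$
Hence $z=\|S\|_2/m$ satisfies $z^2\le3z+7/2$, so $z\le4$. This proves the variance bound.

For a 1-Lipschitz function $H$, set
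$$\rho=m^{1/4},\quad r(y)=(|y|^2+\rho^2)^{1/2},\quad\tilde H(r)=\mathbb EH((r+\rho Z)^2),\quad\psi=\tilde H\circ r.$$
Then $|\psi(y)-H(|y|^2)|\le4\rho\,r(y)$. Putting one derivative on $H$ and the others on the normal density gives $|\tilde H^{(j)}(r)|\le Cr\rho^{1-j}$ for $1\le j\le4$ and $r\ge\rho$. The multilinear form $\nabla^jr$ has operator norm at most $Cr^{1-j}\le C\rho^{1-j}$, in any dimension. Moreover,
$$\nabla^2\psi=(\tilde H'/r)\,\mathrm{Id}+(\tilde H''-\tilde H'/r)\,y\otimes y/r^2.$$
Consequently, for every matrix $B$,
$$|\langle B,\nabla^2\psi\rangle|\le Cr\rho^{-1}(|\operatorname{tr}B|+\|B\|_{HS}),\qquad\|\nabla^4\psi\|_{op}\le Cr\rho^{-3}.$$
At all points which occur in (13), $r\le\rho+|F|+|G|+|\Delta_sF|$. The $L^2(\bar{\mathbb E})$ norm of this bound is at most $4\sqrt m$. Hölder's inequality now gives
$$d_W(S,|G|^2)\le C\sqrt m\,(\rho+\sqrt m\,\rho^{-1}+m\rho^{-3})=3Cm^{3/4}.$$

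**Proof of (6).** Projecting $\phi$ on the span of the $u_i$ leaves $S$ unchanged almost surely. We therefore work in these coordinates. Put
$$\varepsilon_i=\sqrt m\,\omega_i^2,\qquad\nu_i=\max(\lambda_i,\varepsilon_i).$$
Let $\zeta$ be an independent centred Gaussian vector with independent coordinates of variance $\varepsilon_i^2/\nu_i$, and take $\psi(y)=\mathbb EH(|y+\zeta|^2)$. For $V=F$ and for $V=G$,
$$\mathbb E|\psi(V)-H(|V|^2)|\le2\Big(\sum_i\frac{\lambda_i\varepsilon_i^2}{\nu_i}\Big)^{1/2}+\sum_i\frac{\varepsilon_i^2}{\nu_i}\le3\sum_i\varepsilon_i. \tag{14}$$

In $\psi_t$, the Gaussian variance in direction $i$ is $\rho_i^2=t\lambda_i+\varepsilon_i^2/\nu_i$. It satisfies
$$t\nu_i\le\rho_i^2\le2\nu_i,\qquad\int_0^1\nu_i^{1/2}\rho_i^{-3}\,dt\le2/\varepsilon_i. \tag{15}$$
When $\nu_i=\lambda_i$, the integral over $(0,\infty)$ equals $2/\varepsilon_i$. When $\nu_i=\varepsilon_i$, use $\rho_i^2\ge\varepsilon_i$.

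Consider indices $i_1,\dots,i_q$ with $q\in\{2,4\}$, and let $l$ be any one of them. Put one derivative in direction $l$ on $H(|\cdot|^2)$ and the other derivatives on the Gaussian density. By Cauchy–Schwarz,
$$|\partial_{i_1\cdots i_q}\psi_t(y)|\le C(|y_l|+\rho_l)\,\rho_l\prod_{j=1}^q\rho_{i_j}^{-1}.$$
At the points in (13), the $L^2(\bar{\mathbb E})$ norm of $|y_l|+\rho_l$ is at most $\lambda_l^{1/2}+\omega_l+\rho_l\le4\nu_l^{1/2}$. Take the geometric mean of the resulting $q$ bounds. The $L^2(\bar{\mathbb E})$ norm of the derivative is then at most
$$C\prod_{j=1}^q\nu_{i_j}^{1/(2q)}\rho_{i_j}^{-(q-1)/q}.$$
By Hölder's inequality, item 2 of Assumption 4.6 and (15),
$$A_2(t)\le C\sqrt{\frac mt}\Big(\sum_i\omega_i\Big)^2,\qquad A_4(t)\le Cm\Big(\sum_i\omega_i\,(\nu_i^{1/2}\rho_i^{-3})^{1/4}\Big)^4 .$$
Minkowski's inequality in $L^4(dt)$ and (15) give
$$\int_0^1A_4\,dt\le Cm\Big(\sum_i\omega_i\varepsilon_i^{-1/4}\Big)^4=C\sqrt m\Big(\sum_i\omega_i^{1/2}\Big)^4.$$
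The same expression bounds (14) and $\int_0^1A_2\,dt$. With (13), this proves (6). ∎

### A.3 Local Feature Maps

For $\ell\ge1$, let $B_\ell(w,x)$ be the labelled subgraph, rooted at $w$, formed by $w$ and the edges of $x$ with an endpoint within distance $\ell-1$ of $w$. Its isomorphism type determines $\mathrm{col}_\ell(w)$.

We call $\phi=\sum_w\phi^w$ *local* if $|\phi^w|\le h$ and $\phi^w(x)$ is a function of $B_h(w,x)$. Level 0 of the WL feature map is constant and is annihilated by $L$, so we discard it. What remains is local.

For a unit vector $u$ put $\delta(u)=\bar{\mathbb E}|\Delta_s\phi_u|$.

**Lemma A.1.** *Let $\phi$ be local and $m\ge1$. There is $C=C(h)$ such that item 1 of Assumption 4.6 holds with $\omega=\kappa^C$. Moreover, with $\omega(u)=\kappa^C\delta(u)^{1/16}$, all unit vectors $u,u'$ satisfy*
$$[\phi_u],[F_u]\le\omega(u),\qquad\operatorname{Var}\Gamma(u,u')\le m\,\omega(u)^2\omega(u')^2.$$
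*In particular, by (9),*
$$\delta(u)^2\le\langle\Sigma u,u\rangle/m\le\kappa^{2C}\delta(u)^{1/8}. \tag{16}$$

*Proof.* The function $L\phi$ need not be local. We write it as an average of functions which are local in a larger sparse graph.

**Step 1: the larger graph.** Let $X^1,X^2,X^3$ be independent copies of $X$, and let $Y$ be the union of the four graphs. Let $\mathcal Y$ be the $\sigma$-field generated by the sums $X_s+X^1_s+X^2_s+X^3_s$, $s\in E$. Given $\mathcal Y$, swapping $X_t$ with any $X_t^j$ preserves the joint law. Let $I$ be the set of pairs at which the four indicators are not all equal. Then $Y$ and $I$ are $\mathcal Y$-measurable, and $2v_s\le\mathbb P(s\in I)\le6v_s$.

Let $R_s$ be the number of vertices within distance $4h$ of an endpoint of $s$ in $Y$. It does not depend on the indicators at $s$. In a breadth-first search, the generation following one of size $z$ has, conditionally, the size of a sum of independent Bernoulli variables with mean at most $4\kappa z$. For integers $q\ge1$, the $q$th moment of such a sum is at most $(4\kappa z+q)^q$. Hence $\mathbb ER_s^q\le\kappa^{C(h,q)}$.

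Write $\mathbb MV=m^{-1}\mathbb E\sum_{s\in I}V_s$. Since $R_s$ and $\Delta_s\phi$ are independent of the event $\{s\in I\}$,
$$\mathbb M1\le6,\qquad\mathbb MR^q\le\kappa^{C(h,q)},\qquad\mathbb M|\Delta\phi_u|\le6\delta(u). \tag{17}$$

For $s,t\in I$, write $s\sim t$ if both are edges of $B_h(w,Y)$ for some $w$. Let $n_s=\#\{t\in I:t\sim s\}$. Then $s\sim s$, and $n_t\le R_s^2$ whenever $t\sim s$.

Call $x$ *admissible* if it agrees with $X$ outside $I$. For subgraphs $x$ of $Y$, and so for admissible $x$, the value $\phi^w(x)$ depends only on the coordinates in $B_h(w,Y)$. Thus, for admissible $x$ and $s\in I$, we have $|\Delta_s\phi(x)|\le2hR_s$. Also, $\Delta_s\phi(x)$ is unchanged by flipping any $t\in I$ with $t\not\sim s$.

Let $\beta_s(u)$ be the conditional $L^8$ norm of $\Delta_s\phi_u(X)$ given $\mathcal Y$. By (17) and Cauchy–Schwarz,
$$\mathbb M\big(R^{16}\beta(u)^8\big)\le(2h)^8\,\mathbb M\big(R^{24}|\Delta\phi_u|^{1/2}\big)\le\kappa^C\delta(u)^{1/2}. \tag{18}$$

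**Step 2: differences of $F$.** Put $\tilde F(x)=\sum_t(X_t^1-x_t)\Delta_t\phi(x)$, so that $F(x)=\mathbb E\tilde F(x)$. Then
$$\Delta_s\tilde F(x)=-\Delta_s\phi(x)+\sum_{t\ne s}\big\{\Delta_s\phi(x^{(t,X^1_t)})-\Delta_s\phi(x)\big\}. \tag{19}$$
For admissible $x$ and $s\in I$, only the $t\sim s$ contribute to this sum. Its value is unchanged by flipping any $t\in I$ with $t\not\sim s$.

By swapping and Minkowski's inequality, the conditional $L^8$ norm of $\Delta_s\tilde F_u(X)$ is at most $2n_s\beta_s(u)$. Expression (19) does not involve the indicators at $s$. Jensen's inequality therefore gives
$$[F_u]^8\le\mathbb M|\Delta\tilde F_u|^8\le2^8\,\mathbb M\big(R^{16}\beta(u)^8\big).$$
The right side also bounds $[\phi_u]^8$. Now apply (18).

**Step 3: the variance of $\Gamma$.** Since $\mathbb E|x_s-X_s^2|=|x_s-p_s|$, we have $\Gamma(x)=\mathbb E\tilde\Gamma(x)$, where
$$\tilde\Gamma(x)=-\tfrac12\sum_s|x_s-X_s^2|\,\Delta_s\phi(x)\otimes\Delta_s\tilde F(x).$$
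The Efron–Stein and Jensen inequalities give
$$\operatorname{Var}\Gamma(u,u')\le\tfrac12\sum_t\mathbb E\big\langle\tilde\Gamma(X^{(t,X_t^3)})-\tilde\Gamma(X),u\otimes u'\big\rangle^2.$$
The difference vanishes unless $t\in I$, and then only the summands with $s\sim t$ change. By swapping and Step 2, at either configuration such a summand, paired with $u\otimes u'$, has conditional $L^2$ norm at most $n_s\beta_s(u)\beta_s(u')$. Hence
$$\operatorname{Var}\Gamma(u,u')\le2\,\mathbb E\sum_{t\in I}n_t\sum_{s\sim t}n_s^2\beta_s(u)^2\beta_s(u')^2\le2m\,\mathbb M\big(R^8\beta(u)^2\beta(u')^2\big).$$
By Hölder's inequality and (18), this is at most $\kappa^Cm\,\delta(u)^{1/8}\delta(u')^{1/8}$.

For item 1, note that the trace and the Hilbert–Schmidt norm of $y\otimes y'$ are both bounded by $|y||y'|$. Steps 2 and 3 therefore apply to $\phi$, $F$, $\Gamma$ and $\operatorname{tr}\Gamma$, with $2hR_s$ in place of each $\beta_s$. The bounds (17) finish the proof. ∎

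### A.4 Proof of Theorem 4.1

Since $d_W(W,Q)\le2$, we may assume that $m\ge1$.

**Part (a).** Rescale so that $\phi=\binom{n-2}{k-2}^{-1}\sum_A\phi^A$. Here $A$ runs over the $k$-sets of vertices, and $\phi^A$ is the basis vector for the type of the subgraph induced on $A$. Both $\phi^A$ and $L\phi^A$ depend only on the pairs inside $A$, and both have norm at most $k^2$.

Each pair lies in $\binom{n-2}{k-2}$ sets $A$, and each set contains $\binom k2$ pairs. So for $f\in\{\phi,F\}$ and every $t$,
$$\sup_x|\Delta_tf(x)|\le2k^2,\qquad\sum_s\sup_x|\Delta_t\Delta_sf(x)|\le2k^4.$$
We have $0\le a_s\le1$, and $a_s$ depends only on $X_s$. The trace and the Hilbert–Schmidt norm of $\Delta_t\Gamma$ are therefore bounded by $C(k)$. By (9), Assumption 4.6 holds with $\omega=\omega_i=C(k)$. There are at most $2^{\binom k2}$ eigenvalues.

Let $u$ be the vector which lists the number of edges of each graphlet. Then $\phi_u=\sum_sX_s$ and $F_u=\sum_s(p_s-X_s)$. Hence $\tau\ge\lambda_1\ge m/|u|^2$. Now (5), (6) and (11) give (a).

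**Part (b).** Let $P$ project on the level-1 colours of degree at most $\lceil4\kappa\rceil$. Its rank is at most $J(4\kappa+2)^J$. By Markov's inequality, with probability at least $1/2$ both endpoints of $s$ have degree less than $4\kappa$ in $X^{(s,0)}$. On this event, adding $s$ raises the total degree of the vertices counted by $P\phi$ by two. So $P\Delta_s\phi$ is a non-zero integer vector. By (9), $\mathbb E|PF|^2\ge\mathcal D(P\phi)\ge m/2$, and therefore
$$\tau\ge\lambda_1\ge\frac{m}{2J(4\kappa+2)^J}. \tag{20}$$
Lemma A.1, (5) and (11) give (b).

**Part (d).** Allow constants to depend on the parameters named in (d). In both cases $\mu\le Cm$ by (9), and $\tau\ge cm$. By (5), $\sigma\ge\tau/2$ once $m$ is large. Since $S\ge0$, we then have $W\ge-\mu/\sigma\ge-z_0$ for a constant $z_0$. The test function $w\mapsto(-z_0-w)_+$ gives $d_W(W,Z)\ge\mathbb E(-z_0-Z)_+>0$.

**Part (c).** Constants may now depend on $h,J,\kappa$. Write $\phi=\phi'+\phi''$, where $\phi'$ counts the vertex $w$ at level $\ell$ only when $B_\ell(w,x)$ is a tree. Both maps are local. Primes mark the objects built from them.

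*Cycles are negligible.* Let $\mathcal C_s$ be the event that $Y\cup\{s\}$ has a cycle among the $R_s$ vertices near $s$. Find these vertices by breadth-first search, revealing only pairs which lead to undiscovered vertices. The edges found form, together with $s$, a spanning tree. Every other pair among these vertices is either known to be absent or is unrevealed. Hence
$$\mathbb E[R_s^6\,1_{\mathcal C_s}]\le\frac{4\kappa}n\,\mathbb ER_s^8\le\frac Cn.$$
For $s\in I$, (19) gives $|\Delta_s\tilde F''|\le CR_s^3\,1_{\mathcal C_s}$, and this bound is independent of the indicators at $s$. Thus
$$\mathbb E|F''|^2\le\mathcal D(F'')\le Cm/n\le C.$$
It follows that $\mathbb E\big||F|^2-|F'|^2\big|\le\|F''\|_2\|F+F'\|_2\le C\sqrt m$. The same bound holds for a Gaussian pair $(G,G')$ with the covariance of $(F,F')$. So
$$d_W(S,|G|^2)\le d_W(S',|G'|^2)+C\sqrt m. \tag{21}$$

*Counting trees.* For a rooted labelled tree $T$ with $e$ edges, taken up to isomorphism, put
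$$\pi(T)=\frac{(2\kappa)^e}{|\operatorname{Aut}T|},\qquad N_{\ell,T}(x)=\#\{w:B_\ell(w,x)\cong T\}.$$
A vertex which contributes to $\Delta_sN_{\ell,T}$ is the root of a copy of $T$ in $X^{(s,1)}$ containing an endpoint of $s$. Each such copy accounts for $|\operatorname{Aut}T|$ embeddings. The expected number of these embeddings which do not use the edge $s$ is at most $2(e+1)n^e(\kappa/n)^e$. For those which use $s$, it is at most $2e\,n^{e-1}(\kappa/n)^{e-1}$. Hence
$$\mathbb E|\Delta_sN_{\ell,T}|\le4\pi(T). \tag{22}$$

For every $\alpha>0$ and every $\ell$, the sum $\Pi_\ell$ of $\pi(T)^\alpha$ over the trees of depth at most $\ell$ is finite. Indeed, $\Pi_0=J$. A tree of depth at most $\ell+1$ is specified by its root label and by the multiplicities $j_T$ of the subtrees attached to its root. Its weight is $\prod_T(2\kappa\pi(T))^{j_T}/j_T!$. Thus
$$\Pi_{\ell+1}=J\prod_{T:\,\mathrm{depth}\le\ell}\ \sum_{j\ge0}\frac{z_T^j}{(j!)^\alpha},\qquad z_T=(2\kappa\pi(T))^\alpha.$$
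If $\Pi_\ell<\infty$, then the $z_T$ are summable and each factor is $1+O(z_T)$. So $\Pi_{\ell+1}<\infty$.

*Summing the weights.* By Lemma A.1 and the first inequality in (16), item 2 of Assumption 4.6 holds for $\phi'$ with $\omega_i=C(\lambda_i'/m)^{1/32}$. Let $(e_\gamma)$ be the basis indexed by levels and colours. The coordinates of $\phi'$ are sums of disjoint collections of the counts $N_{\ell,T}$. We apply in turn (10), the second inequality in (16), and (22) with the subadditivity of $z\mapsto z^{1/512}$. This gives
$$\sum_i\omega_i^{1/2}\le C\sum_\gamma\Big(\frac{\Sigma'_{\gamma\gamma}}m\Big)^{1/64}\le C\sum_\gamma\delta'(e_\gamma)^{1/512}\le C\sum_{\ell=1}^h\ \sum_{T:\,\mathrm{depth}\le\ell}\pi(T)^{1/512}\le C.$$
By (6) and (21), $d_W(S,|G|^2)\le C\sqrt m$. Combining this with the variance bound (5) for $\phi$, with (20) and with (11) proves (c). ∎

### A.5 Proof of Theorem 4.2

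Constants depend only on $h$, and we take the exponent $c$ in the statement to be at most $1/2$. Let $\kappa_0$ be a large constant, fixed below. If $np\le\kappa_0$, the upper bound is trivial. The lower bound is then Theorem 4.1(d), because $n^2p\ge C$ makes $m$ large.

Suppose from now on that $\kappa:=np\ge\kappa_0$. Then $n\ge\kappa^2$ and $n\le m\le\kappa n$. We shall show that
$$\lambda_1\le Cn\kappa^{3/2},\qquad\sum_i\lambda_i^2\le Cn^2\kappa^{7/2},\qquad\sum_i\lambda_i^3\ge C^{-1}n^3\kappa^5. \tag{23}$$
Let $\Sigma^{(1)}$ be the diagonal block of $\Sigma$ for level 1, and let $\Sigma^{(2)}$ be the block for all higher levels together.

**Level 1.** The colours are the degrees $D_w$. The corresponding part of $F$ is $\sum_w\eta(D_w)$, where
$$\eta(j)=(n-1-j)p\,(e_{j+1}-e_j)+j(1-p)\,(e_{j-1}-e_j).$$
With $r_j=(n-1)p+j(1-2p)$, we have $\kappa/2\le r_j\le\kappa+j$, $\ \langle\eta(j),e_j\rangle=-r_j$ and $|\eta(j)|^2\le2r_j^2$.

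For a real function $g$ and $s=\{w,w'\}$, conditioning on $X_s$ gives
$$\operatorname{Cov}(g(D_w),g(D_{w'}))=v_s\big(\mathbb E\Delta_sg(D_w)\big)^2.$$
By Bessel's inequality, this lies between 0 and $\operatorname{Var}g(D_w)/(n-1)$. Let $D\sim\mathrm{Bin}(n-1,p)$. Since $\eta(D)$ is centred, we obtain, in the positive semidefinite order,
$$n\,\mathbb E[\eta(D)\otimes\eta(D)]\preceq\Sigma^{(1)}\preceq2n\,\mathbb E[\eta(D)\otimes\eta(D)].$$

The atoms of $\mathrm{Bin}(n',p)$ are at most $C\kappa^{-1/2}$ for $n'\ge n/2$. Also, $j(j-1)\mathbb P(D=j)\le\kappa^2\,\mathbb P(\mathrm{Bin}(n-3,p)=j-2)$. Hence $\max_jr_j^2\,\mathbb P(D=j)\le C\kappa^{3/2}$. As $\langle u,\eta(j)\rangle^2\le2r_j^2\sum_{|i-j|\le1}\langle u,e_i\rangle^2$, we get
$$\|\Sigma^{(1)}\|_{op}\le Cn\kappa^{3/2},\qquad\operatorname{tr}\Sigma^{(1)}\le4n\,\mathbb Er_D^2\le Cn\kappa^2. \tag{24}$$

On the other hand, $\Sigma^{(1)}_{jj}\ge n\kappa^2\mathbb P(D=j)/4$. By Chebyshev's inequality, some set of at most $5\sqrt\kappa$ values carries three quarters of the law of $D$. So $\sum_j\mathbb P(D=j)^3\ge1/(C\kappa)$. With (10), this proves the last bound in (23).

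**Higher levels.** This step is needed only if $h\ge2$. Let $\vartheta$ be the largest atom of the law of $\mathrm{col}_2(w)$. Colours at higher levels determine $\mathrm{col}_2(w)$. Hence $\|\phi^w_u\|_2\le h\vartheta^{1/2}$ for every unit vector $u$ supported on the levels $\ell\ge2$.

In the notation of Section A.3, swapping $X_s$ with $X_s^1$ gives
$$2m\,\delta(u)=\sum_s\mathbb E\big|\phi_u(X^{(s,X_s^1)})-\phi_u(X)\big|\le2\sum_w\mathbb E\big[\#\{\text{edges of }B_h(w,Y)\}\,|\phi_u^w(X)|\big].$$
By Cauchy–Schwarz and $m\ge n$, it follows that $\delta(u)\le\kappa^C\vartheta^{1/2}$. Lemma A.1 and (9) thus provide $C_0=C_0(h)$ with
$$\|\Sigma^{(2)}\|_{op}\le n\kappa^{C_0}\vartheta^{1/16},\qquad\operatorname{tr}\Sigma^{(2)}\le n\kappa^{C_0}. \tag{25}$$

Fix an integer $A\ge32C_0+1$. Consider the event that $\kappa/2\le D_w\le2\kappa$ and no two neighbours of $w$ are adjacent. By Chernoff's bound and a count of triangles, it fails with probability at most $C\kappa^{-A}+\kappa^3/n$. Condition on this event and on the set of neighbours. The degrees of the neighbours are then independent with law $1+\mathrm{Bin}(n-1-D_w,p)$.

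This law has atoms of size $O(\kappa^{-1/2})$. For large $\kappa_0$ we can therefore split the integers into $2A+1$ intervals, each of probability at least $1/(4A+2)$. The numbers of neighbours with degrees in these intervals form a multinomial vector, which is determined by $\mathrm{col}_2(w)$.

A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Its atoms here are thus at most $C\kappa^{-(2A+1)/2}\kappa^{1/2}=C\kappa^{-A}$. Taking $c\le1/(A+3)$ and $\kappa_0$ large, we conclude that $\vartheta\le C\kappa^{-A}\le\kappa^{-32C_0}$. By (25), $\|\Sigma^{(2)}\|_{op}\le n\kappa^{-C_0}$.

We have $\Sigma\preceq2\Sigma^{(1)}\oplus2\Sigma^{(2)}$. For each block, the sum of the squared eigenvalues is at most the operator norm times the trace. So (24) and (25) give the first two bounds in (23).

**The distance of $Q$ from normality.** Put $\alpha_i=\lambda_i/\tau$, so that $\sum_i\alpha_i^2=1/2$. By (23), $\tau^2\ge\sum_i\lambda_i^3/\lambda_1\ge C^{-1}n^2\kappa^{7/2}$. Using (23) again,
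$$C^{-1}\kappa^{-1/4}\le\sum_i\alpha_i^3\le\alpha_1\le C\kappa^{-1/4}.$$
Thus (2) gives $d_W(Q,Z)\le C\kappa^{-1/4}$.

For the lower bound we test against the sine, as Nourdin and Peccati (2015) do. The number $\mathbb Ee^{\mathrm iQ}$ has modulus $\prod_i(1+4\alpha_i^2)^{-1/4}\ge e^{-1/2}$ and argument $-\sum_i(\alpha_i-\frac12\arctan2\alpha_i)$. The last sum lies between $\frac49\sum_i\alpha_i^3$ and $\frac43\sum_i\alpha_i^3<1$. Hence
$$d_W(Q,Z)\ge|\mathbb E\sin Q|\ge C^{-1}\kappa^{-1/4}.$$

Finally, for small $c$, the bounds (5) and (20) give $\sigma>0$, and Theorem 4.1(b) gives $d_W(W,Q)\le\kappa^Cn^{-1/4}\le\kappa^{-1}$. For large $\kappa_0$, the triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 4.3

Fourier expansion on $\{0,1\}^E$ gives
$$K(x,y)=\sum_{A\subseteq E}\hat K_A\,\chi_A(x)\chi_A(y),\qquad\chi_A(x)=(-1)^{\sum_{s\in A}x_s}.$$
The coefficients $\hat K_A$ are non-negative because $K$ is positive semidefinite. Since $L\chi_A=-2\chi_A\sum_{s\in A}a_s$, we have
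$$S=\sum_{s,t}M_{st}a_sa_t,\qquad M_{st}=4\sum_{A\ni s,t}\hat K_A\in[0,M_{ss}]. \tag{26}$$

The law of $a_s$ is unchanged if $p_s$ is replaced by $1-p_s$. We may thus assume that all $p_s\le1/2$, and by rescaling that $\sigma=1$. With $\xi_s=X_s-p_s$, we have $a_s=2v_s+b_s\xi_s$ and $a_s^2=v_s+b_s\xi_s$. Put $V_{st}=2b_sb_tM_{st}$ for $s\ne t$, and $V_{ss}=0$. Then
$$W=\sum_sc_s\xi_s+\tfrac12\sum_{s,t}V_{st}\xi_s\xi_t,\qquad0\le V_{st}\le2c_s,\qquad\sum_tv_tV_{st}\le c_s/2. \tag{27}$$
By orthogonality, $\sum_sv_sc_s^2\le1$.

Put $U_s=\Delta_sW=c_s+\sum_tV_{st}\xi_t$. This equals $b_s(M_{ss}+2\sum_{t\ne s}M_{st}a_t)$, so it is non-negative. By (27), $\mathbb EU_s^2\le2c_s^2$ and $\mathbb EU_s^3\le6c_s^3$. The variable $\bar U_s=(c_s+U_s)/2$ does not depend on $X_s$, and $W=\sum_s\xi_s\bar U_s$.

We now use a discrete-gradient form of Stein's method, in the spirit of Chatterjee (2008). By (7),
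$$\mathbb E[Wf(W)]=\sum_sv_s\mathbb E[\bar U_s\Delta_sf(W)],$$
and in particular $\sum_sv_s\mathbb E[\bar U_sU_s]=1$. If $\|f''\|_\infty\le2$, then $|\Delta_sf(W)-U_sf'(W)|\le U_s^2$. Hence
$$|\mathbb E[f'(W)-Wf(W)]|\le\sum_sv_s\mathbb E[\bar U_sU_s^2]+\sum_sv_s|\operatorname{Cov}(\bar U_sU_s,f'(W))|.$$
The first sum is at most $4\sum_sv_sc_s^3$.

For the second sum, $|\Delta_t(\bar U_sU_s)|\le\frac12V_{st}(c_s+2U_s+V_{st})$, which has $L^2$ norm at most $3V_{st}c_s$. Also $\|\Delta_tf'(W)\|_2\le3c_t$. By (8), the inequality $2c_sc_t\le c_s^2+c_t^2$ and (27), the second sum is at most
$$9\sum_{s,t}v_sv_tV_{st}c_sc_t\le\frac92\sum_sv_sc_s^3.$$
Since $\sum_sv_sc_s^2\le1$, this proves (3).

For a product kernel put $d_s=1-l_s(0,1)\in[0,2]$. Then $M_{ss}=2d_s$ and $M_{st}=d_sd_t$ for $s\ne t$, so
$$c_s=w_s\Big(2+4\sum_{t\ne s}d_tv_t\Big).$$
For a radial kernel, $M$ has a constant diagonal $M_0$ and constant off-diagonal entries $M_1\le M_0$, so
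$$c_s=w_s\big(M_0+4M_1(m-v_s)\big).$$
As $4v_s\le1$, in both cases the bracket varies with $s$ by a factor of at most 2. The ratio in (3) is at most $\max_{s:v_s>0}c_s/(\sum_sv_sc_s^2)^{1/2}$, and (4) follows. ∎

### A.7 Proof of Proposition 4.5

By Chebyshev's inequality, with probability at least $3/4$ the number of edges lies in a fixed set of at most $5\sqrt m$ integers. For a radial kernel, (26) shows that $S$ is a function of the number of edges.

For the other two kernels, $S$ is invariant under graph isomorphism. With probability at least $1-n^3p^2/2\ge3/4$, the graph $X$ is a matching, and its isomorphism type is then determined by its number of edges. So in each case there is a set $\mathcal S$ with $|\mathcal S|\le5\sqrt m$ and $\mathbb P(W\in\mathcal S)\ge1/2$.

Let $V=Z$ in the radial case and $V=Q$ otherwise. There is a constant $c_0>0$ such that $\mathbb P(V\in B)\le1/4$ for every Borel set $B$ of Lebesgue measure at most $c_0$. This is clear for $Z$. For $Q$, Section A.4 (with $\kappa=2$ for the WL kernel) gives $\tau\le\sqrt2\,\mu\le C\lambda_1$. Condition on $Z_2,Z_3,\dots$. Since the density of $Z_1^2$ is decreasing, $\mathbb P(Q\in B)\le\mathbb P(Z_1^2\le Cc_0)$, which is at most $1/4$ for small $c_0$.

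Take $\epsilon=c_0/(10\sqrt m)$ and $H(w)=\min\{\operatorname{dist}(w,\mathcal S),\epsilon\}$. Then $\mathbb EH(V)\ge3\epsilon/4$ and $\mathbb EH(W)\le\epsilon/2$. Therefore $d_W(W,V)\ge c_0/(40\sqrt m)$. ∎
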